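# THE STRONG LAW FOR NEAREST NEIGHBOR ESTIMATES OF INTEGRALS: EXACT INTEGRABILITY CONDITIONS FOR EVERY ORDER OF INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $X_1,X_2,\ldots$ have a common distribution $\mu$ on $R^d$, and let $A_{n1},\ldots,A_{nn}$ be the Voronoi cells of the first $n$ points. Devroye (1981) proved that $\sum_i f(X_i)\mu(A_{ni})\to\int f\,d\mu$ almost surely when $d=1$, $f$ is bounded and the $X_i$ are independent. We prove this for every $d$, every $\mu$ and every $f\in L^1(\mu)$, assuming only that any ten of the $X_i$ are independent. Ten cannot be replaced by nine. We also find the exact integrability condition under $k$-wise independence for every $k$. It is $L^1$ for $k\ge10$, $L\log L$ for $6\le k\le9$, and the Lorentz class $L^{2,1}$ for $k=4,5$. For $k\le3$, boundedness is not enough.

## 1. INTRODUCTION

Fix a norm on $R^d$, a Borel probability measure $\mu$, and a real Borel function $f$ with integral $I=\int f\,d\mu$. Throughout, $X_1,X_2,\ldots$ have distribution $\mu$ and are *$k$-wise independent*: any $k$ of them are independent. Let $\mathcal N_n(x)$ be the set of indices $i\le n$ that minimize $\|x-X_i\|$. Let $A_{n1},\ldots,A_{nn}$ be any Borel partition of $R^d$ such that $x\in A_{ni}$ implies $i\in\mathcal N_n(x)$. The nearest neighbor estimate of $I$ is

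$$I_n=\sum_{i=1}^n f(X_i)\,\mu(A_{ni}).$$

However ties are broken,

$$|I_n-I|\le\sum_{i=1}^n\int_{A_{ni}}|f(X_i)-f(x)|\,\mu(dx)\le\Delta_n(f):=\int\max_{i\in\mathcal N_n(x)}|f(X_i)-f(x)|\,\mu(dx).\tag{1}$$

For independent samples, Stone (1977) obtained convergence of $I_n$ in the mean for all integrable $f$. Devroye (1981) showed that the middle term of (1) tends to $0$ a.s. when $d=1$, provided that $f$ is bounded, or that $\mu$ is nonatomic and $f\in L^p(\mu)$ for some $p>1$. In higher dimensions, Penrose (2007) proved a strong law for indicator functions under conditions on the density of the sample. Fremlin (2010) records as open the case of an arbitrary $\mu$ on $R^d$ and the indicator of a closed set, and settles special cases.

The distribution-free strong laws of Devroye, Györfi, Krzyżak and Lugosi (1994) and of Walk (2008) use a number of neighbors that tends to infinity. The recent results of Györfi, Pestov, Walk and Weiss (2026) for a fixed number of neighbors concern mean squared error.

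Ordinary averages obey the strong law for all $f\in L^1(\mu)$ as soon as $k\ge2$ (Etemadi, 1981). Our main result is the counterpart of this fact for $I_n$.

**Theorem 1.** *For every $d$, every norm and every $\mu$, we have $\Delta_n(f)\to0$ a.s. as $n\to\infty$ in each of the following cases:*

*(a) $k\ge4$ and $\int_0^\infty\mu(|f|>s)^{1/2}\,ds<\infty$;*

*(b) $k\ge6$ and $\int|f|\log^+|f|\,d\mu<\infty$;*

*(c) $k\ge10$ and $\int|f|\,d\mu<\infty$.*

We know of no earlier proof of (c), even for independent samples. The theorem includes a positive answer to the question in Fremlin (2010). The next result shows that neither the orders of independence nor the integrability conditions can be weakened.

**Theorem 2.** *Let $\mu$ be Lebesgue measure on $[0,1)$, and let $\nu$ be any distribution on $[0,\infty)$ with finite mean.*

*(a) For every $\varepsilon>0$ there are an indicator function $f$ with $I\le\varepsilon$ and a 3-wise independent sequence such that $\limsup I_n=1$ a.s.*

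*(b) If $\int_0^\infty\nu((s,\infty))^{1/2}ds=\infty$, there are a function $f$ with distribution $\nu$ and a 5-wise independent sequence such that $\limsup I_n=\infty$ a.s.*

*(c) If $\int s\log^+s\,\nu(ds)=\infty$, there are a function $f$ with distribution $\nu$ and a 9-wise independent sequence such that $\limsup I_n=\infty$ a.s.*

In particular, the least $k$ that guarantees the strong law on all of $L^p$ is $4$ for $2<p\le\infty$, is $6$ for $1<p\le2$, and is $10$ for $p=1$. Section 3 gives an application to discrimination. Section 4 contains a maximal inequality and the exact conditions for the weak law.

Several tools are borrowed. The cone argument in Lemma 1 goes back to Stone (1977) and Devroye and Györfi (1985). Truncation along a geometric subsequence is in the spirit of Etemadi (1981). Second and fourth moment bounds for the number of points in an interval are standard in the analysis of hashing (Pagh, Pagh and Ružić, 2009). The mixing of even and one-sided splits in a binary tree, used in Lemmas 8 and 9, is due to Pătraşcu and Thorup (2016). Knudsen and Stöckel (2015) applied it to the expected gap beside one distinguished point.

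## 2. PROOFS

The letter $C$ denotes finite constants depending only on the normed space, and $c$ denotes positive absolute constants. The variables $N$ and $K$ always run through the powers of two $1,2,4,\ldots$. We write $\mu_{2N}$ for the empirical measure of $X_1,\ldots,X_{2N}$, and $B(x,r)$ for the open ball.

Fix a Borel function $g:R^d\to[0,\infty)$, and put

$$T_n(g)=\int\max_{i\in\mathcal N_n(x)}g(X_i)\,\mu(dx),\qquad \Lambda(g)=\int_0^\infty\mu(g>s)^{1/2}ds .$$

To bound $T_n(g)$, we break ties in favor of large values of $g$. Write $z\prec_xy$ when $(\|z-x\|,-g(z),z)$ strictly precedes $(\|y-x\|,-g(y),y)$ in the lexicographic order of $R^{d+2}$. If $\xi_n(x)$ is the first of $X_1,\ldots,X_n$ in this order, then $T_n(g)=\int g(\xi_n)\,d\mu$. Define the Borel functions

$$\rho(x,y)=\mu\{z:z\prec_xy\},\qquad\bar\rho(x,y)=\rho(x,y)+\mu\{y\}.$$

**Lemma 1.** *There is a constant $\gamma$, depending only on the normed space, such that for all $y$ and all $t\ge0$,*

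$$\mu\{x\ne y:\rho(x,y)\le t\}\le\mu\{x\ne y:\mu(B(x,\|x-y\|))\le t\}\le\gamma t.\tag{2}$$

*For all $x$ and $0\le t\le1$,*

$$\mu\{y:\bar\rho(x,y)\le t\}\le t\le\mu\{y:\rho(x,y)\le t\}.\tag{3}$$

**Proof of Lemma 1.** The first inequality in (2) is clear. Partition the unit sphere into $\gamma$ Borel sets of diameter less than $1$, and consider the cones they generate. If $u,v$ lie in one cone and $0<\|u\|\le\|v\|$, then

$$\|v-u\|\le\|v\|-\|u\|+\|u\|\,\Big\|\frac v{\|v\|}-\frac u{\|u\|}\Big\|<\|v\|.$$

Move the vertex to $y$. For $x$ in a given cone, $B(x,\|x-y\|)$ thus contains all points $z$ of that cone with $0<\|z-y\|\le\|x-y\|$. The points of the cone counted in (2) therefore lie in an increasing union of sets of measure at most $t$. This proves (2).

Let $E$ be the first set in (3), and draw $m$ independent points from $\mu$. If all lie in $E$, so does a largest one in the order $\prec_x$. Hence $\mu(E)^m\le mt^{m-1}$, and $m\to\infty$ gives $\mu(E)\le t$. The same argument for the reversed order gives $\mu\{y:\rho(x,y)>t\}\le1-t$. ∎

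Define two kernels with values in $[0,1]$:

$$a_t(x,y)=1_{[\bar\rho(x,y)\le t]}\quad(t>0),\qquad b_t(x,y)=\frac{t\,1_{[\rho(x,y)\le t]}}{\mu\{z:\rho(x,z)\le t\}}\quad(0<t\le1).$$

By Lemma 1,

$$\int a_t(x,y)\mu(dy)\le t,\qquad\int b_t(x,y)\mu(dy)=t,\qquad\int(a_t+b_t)(x,y)\,\mu(dx)\le Ct.\tag{4}$$

In the last integral, the point $x=y$ contributes at most $2t$ by the first two relations. For Borel $h\ge0$, put

$$O_{N,K}=\{x:\rho(x,X_j)>K/N\text{ for all }j\le N\},\qquad H_{N,K}=\mu(O_{N,K}),$$

$$S_{N,K}(h)=\int_{O_{N,K}}\sum_{i\le2N}h(X_i)\,a_{4K/N}(x,X_i)\,\mu(dx).$$

The set $O_{N,K}$ is empty when $K\ge N$.

**Lemma 2.** *Let $N\le n<2N$. For any numbers $s_K\ge0$,*

$$T_n(g)\le C\int g\,d\mu+C\int g\,d\mu_{2N}+\sum_{K\le N}\Big(s_KH_{N,K}+S_{N,K}(g1_{[g>s_K]})\Big).\tag{5}$$

*Moreover,*

$$T_n(g)\le C\int g\,d\mu+\int_0^\infty\inf_K\big(H_{N,K}+CK\mu_{2N}(g>s)\big)\,ds.\tag{6}$$

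**Proof of Lemma 2.** Let $D=\{x:\rho(x,\xi_n(x))\ge\mu\{\xi_n(x)\}\}$. If $x\notin D$, then $y=\xi_n(x)$ is an atom and $\rho(x,y)<\mu\{y\}$. By (2),

$$\int_{D^c}g(\xi_n)\,d\mu\le(\gamma+1)\sum_yg(y)\mu\{y\}\le C\int g\,d\mu.$$

Put $r(x)=N\rho(x,\xi_n(x))$. If $r(x)>K$, then $x\in O_{N,K}$. If $x\in D$ and $r(x)\le K$, then $a_{2K/N}(x,\xi_n(x))=1$.

By (4), the integral of $g(\xi_n)$ over $D\cap\{r\le1\}$ is therefore at most $C\int g\,d\mu_{2N}$. Its integral over $D\cap\{K<r\le2K\}$ is at most the term with index $K$ in (5). This proves (5).

The same two implications give, for every $K$,

$$\mu\{x\in D:g(\xi_n(x))>s\}\le H_{N,K}+\sum_{i\le2N}1_{[g(X_i)>s]}\int a_{2K/N}(x,X_i)\,\mu(dx).$$

Apply (4) and integrate over $s$ to obtain (6). ∎

Next we dominate $H_{N,K}$ and $S_{N,K}(h)$ by sums whose terms each involve few of the $X_i$. For $K\le N$, let $t=K/N$ and

$$Z(x)=\frac1K\sum_{j\le N}\big(t-b_t(x,X_j)\big),\qquad G(x)=\sum_{i\le2N}h(X_i)\,a_{4t}(x,X_i).$$

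Since $Z=1$ on $O_{N,K}$, we have for $q\in\{2,4\}$

$$H_{N,K}\le V_q:=\int Z^q\,d\mu,\qquad S_{N,K}(h)\le U_q(h):=\int GZ^q\,d\mu.$$

**Lemma 3.** *Let $q\in\{2,4\}$, and let $h\ge0$ be integrable. Then*

$$EV_2\le K^{-1}\ \text{ if }k\ge2,\qquad EV_4\le CK^{-2}\ \text{ if }k\ge4,\tag{7}$$

$$EU_q(h)\le CK^{1-q/2}\int h\,d\mu\quad\text{if }k\ge q+1,\tag{8}$$

$$\operatorname{Var}V_2\le C/(KN)\quad\text{if }k\ge4,\tag{9}$$

$$\operatorname{Var}U_q(h)\le\frac{CK^{3-q}}N\int h^2d\mu\quad\text{if }k\ge2q+2\text{ and }h\text{ is bounded}.\tag{10}$$

**Proof of Lemma 3.** On expansion, $V_q$ is a sum of functions of at most $q$ of the $X_i$, and $U_q(h)$ is a sum of functions of at most $q+1$ of them. Each moment in the lemma therefore has the same value as under full independence, which we now assume.

The summands of $KZ(x)$ are centered and bounded by $1$. Their total variance is at most $K$, and $K\ge1$. Expanding the eighth power shows that any subsum has eighth moment at most $CK^4$. Hence

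$$E\big(|Z(x)|^p\,\big|\,X_i,X_j,X_l\big)\le CK^{-p/2},\qquad 1\le p\le8,\tag{11}$$

for any $i,j,l$. The variance bound and (11) give (7). Conditioning on $X_i$ in the $i$-th term of $G$ and using (4) gives (8).

For the variances we use the Efron–Stein inequality in the form of Steele (1986). It states that a square integrable function $\Phi$ of independent variables satisfies $\operatorname{Var}\Phi\le\frac12\sum_lE(\Phi-\Phi^{(l)})^2$, where $\Phi^{(l)}$ is obtained by replacing the $l$-th variable by an independent copy. Fix $l\le 2N$, and let primes denote the replacement of $X_l$ by $X_l'$. Put

$$\beta(x)=b_t(x,X_l)+b_t(x,X_l'),\qquad R=(|Z|+|Z'|)^{q-1}.$$

Then $|Z^q-Z'^q|\le q\beta R/K$. Also $\beta\le2$, $E\beta(x)=2t$, and $\int\beta\,d\mu\le Ct$ surely. For $q=2$, the Cauchy–Schwarz inequality and (11) yield

$$E(V_2-V_2')^2\le CK^{-2}t\int E(\beta R^2)\,d\mu\le Ct^2K^{-3}.$$

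Summing over $l$ gives (9).

For (10), write

$$U_q-U_q'=\int(G-G')Z'^q\,d\mu+\int G(Z^q-Z'^q)\,d\mu.$$

In the first term, condition on $X_l,X_l'$ and apply Minkowski's inequality, (4) and (11). Its second moment is at most $Ct^2K^{-q}\int h^2d\mu$. The second moment of the other term is at most

$$CK^{-2}t\int E(\beta G^2R^2)\,d\mu\le CK^{-1-q}\,t\int E(\beta G^2)\,d\mu.\tag{12}$$

Here we expanded $G^2$ as a sum over pairs $i,j$, conditioned on $X_i,X_j,X_l,X_l'$, and applied (11) to $Z$ and to $Z'$.

Let $u_i=h(X_i)a_{4t}(x,X_i)$ and $w(x)=Eu_i^2$. By (4), $(Eu_i)^2\le4tw(x)$ and $\int w\,d\mu\le Ct\int h^2d\mu$. Since $G-u_l$ is independent of $\beta$,

$$E(\beta G^2)\le2E(\beta u_l^2)+2E\beta\,E(G-u_l)^2\le4w+4t(2Nw+16N^2tw)\le CK^2w.$$

Thus (12) is at most $Ct^2K^{1-q}\int h^2d\mu$. Summing over $l$ gives (10). ∎

**Lemma 4.** *Let $k\ge4$. Almost surely, for all large $N$, we have $H_{N,K}\le2/K$ for every $K$. Furthermore, $\limsup_nT_n(g)\le C\Lambda(g)$ a.s.*

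**Proof of Lemma 4.** Chebyshev's inequality for $V_2$ and Markov's inequality for $V_4$ give

$$P(H_{N,K}>2/K)\le C\min(K/N,\,1/K).$$

The sum over $K$ is at most $CN^{-1/2}$, which is summable over powers of two. The Borel–Cantelli lemma proves the first assertion.

Assume $\Lambda(g)<\infty$, and put $u=\mu(g>s)$ and $u_N=\mu_{2N}(g>s)$. If $u_N=0$, the infimum in (6) is $0$. Otherwise choose $K$ with $u_N^{-1/2}\le K<2u_N^{-1/2}$. Since $\int g\,d\mu\le\Lambda(g)$, we obtain for all large $N$ and $N\le n<2N$

$$T_n(g)\le C\Lambda(g)+C\int_0^\infty(\sqrt{u_N}-\sqrt u)^+ds.\tag{13}$$

Now $\operatorname{Var}u_N\le u/(2N)$, and $\sqrt{u_N}\le\sqrt{2N}\,u_N$ because $2Nu_N$ is an integer. Hence

$$\sum_NE(\sqrt{u_N}-\sqrt u)^+\le\sum_N\min\big((2N)^{-1/2},(2N)^{1/2}u\big)\le C\sqrt u.$$

The integrals in (13) are therefore a.s. summable over $N$, and so tend to $0$. ∎

**Lemma 5.** *Let $q\in\{2,4\}$, $k\ge2q+2$ and $g\in L^1(\mu)$. For any Borel functions $0\le g_K\le g$,*

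$$\limsup_N\sum_{K\le N}S_{N,K}(g_K)\le C\sum_KK^{1-q/2}\int g_K\,d\mu\quad\text{a.s.}$$

**Proof of Lemma 5.** Write $g_K=h^{(1)}_{N,K}+h^{(2)}_{N,K}+h^{(3)}_{N,K}$, the three parts being the restrictions of $g_K$ to

$$\{g\le N/K^2\},\qquad\{N/K^2<g\le2N\},\qquad\{g>2N\}.$$

We have

$$\sum_NP\Big(\max_{i\le2N}g(X_i)>2N\Big)\le\sum_N2N\mu(g>2N)\le2\int g\,d\mu.\tag{14}$$

So a.s. the third parts contribute nothing for large $N$.

For fixed $K$, a given value of $g$ lies in $(N/K^2,2N]$ for at most $2+2\log_2K$ values of $N$. Since $k\ge5$ in both cases, (8) may be used with exponent $4$. It gives

$$E\sum_N\sum_{K\le N}S_{N,K}(h^{(2)}_{N,K})\le C\sum_K\frac{1+\log_2K}K\int g\,d\mu\le C\int g\,d\mu.\tag{15}$$

So the contribution of the second parts tends to $0$ a.s.

Finally let $\zeta_{N,K}=U_q(h^{(1)}_{N,K})-EU_q(h^{(1)}_{N,K})$. By (10),

$$\sum_{N\ge K}E\zeta_{N,K}^2\le CK\int g^2\sum_{N\ge gK^2}\frac1N\,d\mu\le\frac CK\int g\,d\mu.$$

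By the Cauchy–Schwarz inequality,

$$E\sum_N\Big(\sum_{K\le N}|\zeta_{N,K}|\Big)^2\le C\sum_KK^{1/2}\sum_{N\ge K}E\zeta_{N,K}^2\le C\int g\,d\mu.\tag{16}$$

Hence $\sum_{K\le N}|\zeta_{N,K}|\to0$ a.s. The means $EU_q(h^{(1)}_{N,K})$ are bounded by (8), and the lemma follows. ∎

**Proof of Theorem 1.** For any bounded Borel function $h$,

$$\Delta_n(f)\le\Delta_n(h)+T_n(|f-h|)+\int|f-h|\,d\mu.\tag{17}$$

By Etemadi's theorem, the sequence a.s. visits every set of positive measure in a countable base of the topology. So a.s. $\min_{i\le n}\|x-X_i\|\to0$ for all $x$ in the support of $\mu$. By bounded convergence, $\Delta_n(h)\to0$ a.s. when $h$ is bounded and continuous.

If $|f|\le M$, choose a continuous $h$ with $|h|\le M$ and $\int|f-h|\,d\mu$ small. Then $\Lambda(|f-h|)\le(2M\int|f-h|\,d\mu)^{1/2}$ is small too. By (17) and Lemma 4, the theorem holds for bounded $f$.

For general $f$, take $h=f1_{[|f|\le M]}$ and $g=|f|1_{[|f|>M]}$, with $M$ a positive integer. It suffices to bound $\limsup T_n(g)$ a.s. by a number that tends to $0$ as $M\to\infty$.

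In case (a), use Lemma 4. Here $\Lambda(g)\to0$ by dominated convergence.

In case (b), use (5) with $s_K=\sqrt K$ for $K>M^2$ and $s_K=0$ otherwise. Then $g1_{[g>s_K]}=g1_{[g>\sqrt K]}$ for every $K$. Etemadi's theorem, Lemma 4, and Lemma 5 with $q=2$ give

$$\limsup_nT_n(g)\le C\int g\,d\mu+\sum_{K>M^2}\frac2{\sqrt K}+C\sum_K\int_{g>\sqrt K}g\,d\mu\le\frac CM+C\int g(1+\log^+g)\,d\mu.$$

In case (c), use (5) with $s_K=0$. Etemadi's theorem and Lemma 5 with $q=4$ give $\limsup T_n(g)\le C\int g\,d\mu$. ∎

We turn to Theorem 2. For the rest of this section, $\mu$ is Lebesgue measure on $[0,1)$. We construct finite $r$-wise independent configurations for $r=1,2,4$, and assemble them into $(2r+1)$-wise independent sequences.

A *pattern of height $J$* has the following data. There is a finite set of *marks*, carrying a probability $\pi$ of full support and a function $F\ge0$. The dyadic subintervals of $[0,1)$ of length $2^{-J}$ are called *leaves*. For every integer $m\in[2^{J-1},2^{J+1}]$ there is a joint law $Q_m$ of $m$ pairs $(W_i,\sigma_i)$, each consisting of a leaf and a mark.

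Let $\Pi_m$ be the law under which all leaves and marks are independent, with uniform leaves and marks of law $\pi$. The pattern has *order $r$* if any $r$ or fewer of the pairs have the same joint law under $Q_m$ as under $\Pi_m$.

Given distinct points $x_i$ in the interiors of the $W_i$, let $\lambda_i$ be the length of the Voronoi cell of $x_i$ among $0,1,x_1,\ldots,x_m$. The *gain* and the *value* of the pattern are

$$\Gamma=\inf_{x_1,\ldots,x_m}\sum_iF(\sigma_i)\lambda_i,\qquad v=\min_mE_{Q_m}\Gamma.$$

Note that $0\le\Gamma\le\max F$.

**Lemma 6.** *Consider a sequence of patterns of order $r$, with heights $J_\ell\to\infty$ and values $v_\ell\to v_\infty\in(0,\infty]$. There are Borel functions $f_\ell\ge0$ on $[0,1)$, with $f_\ell$ distributed as $F_\ell$ under $\pi_\ell$, and a $(2r+1)$-wise independent uniform sequence, such that $\limsup I_n\ge v_\infty$ a.s. whenever $f\ge\sup_\ell f_\ell$ almost everywhere.*

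**Proof of Lemma 6.** The sequence consists of independent blocks of deterministic lengths, grouped into stages. Stage $\ell$ uses the $\ell$-th pattern. We describe one stage and drop the subscript.

Since $\Pi_m$ has full support on a finite set, there is $\tau>0$ such that $\Pi_m-\tau(Q_m-\Pi_m)$ is a probability for every $m\in[2^{J-1},2^{J+1}]$. Let $\theta$ equal $1$ with probability $\delta=\tau/(1+\tau)$, and $-\tau$ otherwise. Then $E\theta=0$.

A block has $2^{D+J}$ indices, with $D$ chosen below, and its own copy of $\theta$. Divide $[0,1)$ into $2^D$ equal intervals, called *boxes*. Assign the indices to boxes uniformly, independently of each other and of $\theta$. Call a box *typical* if its number $m$ of indices lies in $[2^{J-1},2^{J+1}]$. Given $\theta$ and the assignment, generate the pairs $(W_i,\sigma_i)$ independently for different boxes. Use the law

$$\Pi_m+\theta(Q_m-\Pi_m)$$

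in a typical box, and $\Pi_m$ in any other box.

Take any $2r+1$ indices. At most one box contains more than $r$ of them. Given the assignment and $\theta$, the joint law of their pairs is therefore an affine function of $\theta$, whose value at $0$ is the product law. Since $E\theta=0$, the triples (box, leaf, mark) are $(2r+1)$-wise independent, and each has independent components.

Let $n'$ be the number of indices in all earlier blocks. Call the block *successful* if

$$2^{-D}\Big(\sum_{\text{typical boxes}}\Gamma-n'\max F\Big)\ge(1-2^{-J/2})v-2^{-J}.\tag{18}$$

By Chebyshev's inequality, a box is atypical with probability at most $4\cdot2^{-J}$. So the fraction of atypical boxes exceeds $2^{-J/2}$ with probability at most $4\cdot2^{-J/2}$. Given the assignment and $\theta=1$, the gains of the typical boxes are independent and bounded, with means at least $v$. We may thus choose $D$ so large that

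$$P(\text{success}\mid\theta=1)\ge1-5\cdot2^{-J/2}.\tag{19}$$

The number $\delta$ does not depend on $D$. Let the stage contain so many blocks that some block has $\theta=1$ with probability at least $1-2^{-J/2}$. The stage then contains a successful block with probability at least $1-6\cdot2^{-J/2}$.

It remains to define the points. Choose an integer $L$ that is at least $D+J$ for every block of the stage. Partition $[0,1)$ into intervals $E_\sigma$ of lengths $\pi(\sigma)$. Put $f_\ell(x)=F(\sigma)$ when the fractional part of $2^Lx$ lies in $E_\sigma$. For index $i$, take the scaled copy of $W_i$ inside its box, and choose in it a uniform dyadic interval of length $2^{-L}$. Place $X_i$ in that interval so that the fractional part of $2^LX_i$ is uniform on $E_{\sigma_i}$. Make all these choices independently.

The $X_i$ are then uniform, $(2r+1)$-wise independent and a.s. distinct, and $f_\ell(X_i)=F(\sigma_i)$. Let $n$ be the last index of a block. A typical box containing no earlier point contributes at least $2^{-D}\Gamma$ to $I_n$, because the definition of $\Gamma$ treats the endpoints of the box as competitors. At most $n'$ boxes contain an earlier point. So $I_n$ is at least the left side of (18). The success probabilities of the stages tend to $1$, so a.s. infinitely many stages contain a successful block. ∎

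**Lemma 7.** *Fix $0<p<1$. There are patterns of order $1$ and height $J$, with marks $0,1$, $\pi(1)=p$ and $F(\sigma)=\sigma$, whose values tend to $1$ as $J\to\infty$.*

**Proof of Lemma 7.** Draw the marks independently. Give independent uniform leaves to the indices with mark $1$, and one common uniform leaf to all the others. This pattern has order $1$.

Let $2^{1-J}\le\varepsilon<1/5$ and $x\in[\varepsilon,1-\varepsilon]$. With probability at least $1-3\varepsilon-(1-p\varepsilon)^m$, the interval $(x-\varepsilon,x+\varepsilon)$ misses the common leaf and contains the leaf of an index with mark $1$. Then $x$ lies in the cell of a point with mark $1$, whatever the positions within the leaves. Integration over $x$ gives $E\Gamma\ge1-5\varepsilon-(1-p\varepsilon)^m$. Let $J\to\infty$ and then $\varepsilon\to0$. ∎

The next two patterns share a framework. A mark is a vector of bits $\sigma(j)$, $5\le j\le J$. Under $\pi$ the bits are independent, and $\sigma(j)=1$ with probability $p_j$. For given numbers $w_j\ge0$, we take

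$$F(\sigma)=\max_jw_j\sigma(j).$$

A *node of height $j$* is a dyadic interval of length $2^{j-J}$. The indices start at the root and move down. At a node of height $j\ge5$, each index receives its bit $\sigma(j)$ and a sign that sends it to the left or right half. The two halves are then treated independently. At height $4$, the indices receive independent uniform leaves within their node. If at every node the pairs (bit, sign) are $r$-wise independent, each with the correct product law, then induction on the height shows that the pattern has order $r$.

A node of height $j\ge5$ is *regular* if it holds between $2^{j-2}$ and $2^{j+2}$ indices. At irregular nodes, all bits and signs are drawn independently. In a pattern of order at least $2$, the count of a node has mean in $[2^{j-1},2^{j+1}]$ and variance at most its mean. Hence

$$P(\text{a given node of height }j\text{ is irregular})\le2^{3-j}\le1/4.\tag{20}$$

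Observe also that if index $i$ is alone in a node, then $\lambda_i$ is at least half the length of that node.

A *balanced split* of $m\ge2$ indices is a uniformly chosen sign vector with sum $0$ for even $m$, and with sum $\pm1$ for odd $m$. Two of its signs have correlation $-\kappa_m$, where $\kappa_m=1/(m-1)$ for even $m$ and $\kappa_m=1/m$ for odd $m$.

**Lemma 8.** *For $p_j=4^{-j-3}$, there is a pattern of order $2$ with value at least $c\sum_{j=5}^Jw_j\sqrt{p_j}$.*

**Proof of Lemma 8.** Consider a regular node of height $j$ with $m$ indices, and write $p=p_j$. Draw the bits independently, and call an index *special* if its bit is $1$. Choose the signs as follows.

- If at least two indices are special, use independent fair signs.
- If exactly one is special, give it a fair sign, and give all the others one common independent fair sign.
- If none is special, use a balanced split with probability $\alpha=(m-2)p/((1-p)\kappa_m)$, and independent fair signs otherwise.

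Here $\alpha\le m^2p/(1-p)\le1$. Given the bits, the law of the signs is invariant under a global change of sign. So it suffices to check that the signs of two indices are uncorrelated given their two bits. This is clear if either index is special. On the event that neither is special, the integral of the product of their signs is

$$(m-2)p(1-p)^{m-1}-(1-p)^m\alpha\kappa_m=0.$$

Thus the pattern has order $2$.

A regular node has exactly one special index with probability $mp(1-p)^{m-1}\ge2^{j-3}p_j$. With conditional probability $1/2$, this index is alone in its half. It then contributes at least $w_j2^{j-2-J}$ to the gain. It enters no further regular node, so it is counted only once. Using (20) and summing over the $2^{J-j}$ nodes of height $j$, we get an expected contribution of at least $c\,w_j2^jp_j$. Finally, $2^jp_j=\sqrt{p_j}/8$. ∎

**Lemma 9.** *For $p_j=2^{-13j}$, there is a pattern of order $4$ with value at least $c\sum_{j=5}^Jjw_jp_j$.*

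**Proof of Lemma 9.** Consider a regular node of height $j$ with $m$ indices. For each index $i$, we first define a law $P_i$ for the $m$ leaves within this node.

Index $i$ receives a uniform leaf, independent of the rest. The other indices move down by the following rule. At a node holding $s\ge2$ of them, they *collapse* with probability $\kappa_s/(1+\kappa_s)$, meaning that all receive one common fair sign. Otherwise they undergo a balanced split. A single index receives a fair sign. These signs are uncorrelated and invariant in law under a global change of sign, so they are 3-wise independent. Thus, under $P_i$, any three leaves are independent and uniform, and so are any four that include the leaf of $i$.

Follow the path to the leaf of $i$, and let $5\le e\le j$. If there is no collapse on this path above height $e$, its node of height $e$ holds between $2^{e-3}$ and $2^{e+2}$ of the other indices. The collapse probability there is between $2^{-e-3}$ and $2^{3-e}$. In particular, with probability at least $1/2$ there is no collapse above height $e$.

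So with probability at least $2^{-e-5}$, the first collapse on the path occurs at height $e$ and sends the others away from $i$. In that case $\lambda_i\ge2^{e-2-J}$. These events are disjoint for different $e$. Under $P_i$, therefore, $\lambda_i$ has a lower bound that does not depend on the positions within the leaves and has expectation at least

$$(j-4)\,2^{-7-J}.\tag{21}$$

We next cancel the fourth order dependence in $P_i$, by a correction of the kind used by Alon, Goldreich and Mansour (2003). For a set $A$ of four indices, let $1+\psi_{A,i}$ be the density of their leaves under $P_i$, relative to the uniform law. Then $|\psi_{A,i}|\le2^{4j}$. The function $\psi_{A,i}$ has mean zero in each of its four variables separately, and it vanishes if $i\in A$. With $p=p_j$, put

$$\Psi=\frac p{1-p}\sum_{A,i}\psi_{A,i}.$$

Then $|\Psi|\le2pm^52^{4j}\le2^{11-4j}\le2^{-j}$, so $1-2^j\Psi$ is a probability density for the $m$ leaves.

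The rule at the regular node is now as follows. Draw the bits $\sigma_i(j)$ independently, and again call an index special if its bit is $1$.

- If at least two indices are special, draw independent uniform leaves and stop.
- If only $i$ is special, draw the leaves from $P_i$ and stop.
- If none is special, then with probability $2^{-j}$ draw the leaves with density $1-2^j\Psi$ and stop. Otherwise use independent fair signs and continue in the two halves.

On stopping, draw all remaining bits of these indices independently.

We verify order $4$ by induction on the height. By the induction hypothesis, no marginal on four indices changes if we replace the continuation by independent leaves and bits. After this replacement, the lower bits are independent of everything else. Given that no index is special, the leaves have density $1-\Psi$.

Fix a set $A$ of four indices. Given any values of their bits $\sigma_i(j)$ that are not all zero, their leaves are independent and uniform. The marginal of $1-\Psi$ on $A$ is $1-\frac p{1-p}\sum_i\psi_{A,i}$, since the terms with $A'\ne A$ integrate to zero. On the event that no member of $A$ is special, the deviation from the product law is therefore

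$$p(1-p)^{m-1}\sum_i\psi_{A,i}-(1-p)^m\frac p{1-p}\sum_i\psi_{A,i}=0.$$

This proves that the order is $4$.

The probability of stopping at a given node of height $j$ is at most $2^{j+2}p_j+2^{-j}\le2^{1-j}$. Summing over ancestors and using (20), we see that any node of height $j\ge5$ is reached and regular with probability at least $1/2$. It then has exactly one special index with probability at least $2^{j-3}p_j$. The nodes at which the construction stops are disjoint. By (21), the expected gain is at least

$$\sum_{j=5}^J2^{J-j}\cdot\tfrac12\cdot2^{j-3}p_j\cdot w_j(j-4)2^{-7-J}\ge c\sum_{j=5}^Jjw_jp_j.\qquad∎$$

**Proof of Theorem 2.** For (a), use Lemma 7 with $p=\varepsilon2^{-\ell}$ at stage $\ell$, choosing $J_\ell\to\infty$ so that $v_\ell\to1$. Apply Lemma 6 with $r=1$, and put $f=\sup_\ell f_\ell$.

For (b) and (c), let $u(s)=\nu((s,\infty))$ and $\varphi(t)=\inf\{s\ge0:u(s)\le t\}$ for $0<t<1$. Then $\varphi(t)>s$ if and only if $t<u(s)$, so $\varphi$ has distribution $\nu$. Take $p_j$ from Lemma 8 in case (b) and from Lemma 9 in case (c). Put $w_j=\varphi(2p_j)$, so that

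$$w_j=\int_0^\infty1_{[2p_j<u(s)]}\,ds.$$

If $0<u\le1$, the first $j\ge5$ with $2p_j<u$ satisfies $p_j\ge cu$ and $j\ge c\log(1/u)$. In case (b), it follows that

$$\sum_jw_j\sqrt{p_j}\ge c\int_0^\infty u(s)^{1/2}ds=\infty.$$

In case (c), let $a$ be the mean of $\nu$. Since $u(s)\le a/s$,

$$\sum_jjw_jp_j\ge c\int_0^\infty u(s)\log\frac1{u(s)}\,ds\ge c\int_a^\infty u(s)\log\frac sa\,ds=\infty.$$

Divide $\{5,6,\ldots\}$ into consecutive finite intervals such that the relevant series has sum at least $\ell$ over the $\ell$-th interval. Let $J_\ell$ be the right endpoint of that interval. Take the pattern of height $J_\ell$ from Lemma 8 or Lemma 9, with $w_j$ replaced by $0$ outside the interval. The values tend to infinity. Lemma 6, with $r=2$ or $r=4$, supplies functions $f_\ell$ and a 5-wise or 9-wise independent sequence.

The function $f_0=\sup_\ell f_\ell$ satisfies

$$\mu(f_0>s)\le\sum_{j:\,2p_j<u(s)}p_j\le u(s),\qquad s\ge0.$$

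It remains to increase $f_0$ to a function with distribution exactly $\nu$. Let

$$t(x)=\mu\{y:f_0(y)>f_0(x)\}+\mu\{y\le x:f_0(y)=f_0(x)\}.$$

The proof of (3) applies to any Borel total order. Since $\mu$ has no atoms, it shows that $t$ is uniformly distributed. If $f_0(x)>s$, then $t(x)\le u(s)$. Outside a null set this inequality is strict for all rational $s$ with $0\le s<f_0(x)$. So $f=\varphi\circ t$ has distribution $\nu$ and satisfies $f\ge f_0$ almost everywhere. Lemma 6 gives $\limsup I_n=\infty$ a.s. ∎

## 3. THE NEAREST NEIGHBOR RULE

Let $\eta:R^d\to[0,1]$ be a Borel function. Given the whole sequence $X_1,X_2,\ldots$, let $Y_1,Y_2,\ldots$ be independent labels in $\{0,1\}$, with $Y_i=1$ having probability $\eta(X_i)$. Assume that the partition $A_{n1},\ldots,A_{nn}$ is determined measurably by $X_1,\ldots,X_n$. The nearest neighbor rule predicts $Y_i$ on $A_{ni}$. Its conditional probability of error on a new observation is

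$$L_n=\sum_i\int_{A_{ni}}\big(Y_i(1-\eta)+(1-Y_i)\eta\big)\,d\mu.$$

The limit below was identified for $EL_n$ by Cover and Hart (1967). Devroye (1981) proved almost sure convergence for independent samples with $d=1$, and observed that it can fail when $\mu$ has atoms.

**Theorem 3.** *If $\mu$ is a nonatomic probability measure on $R^d$ and $k\ge4$, then $L_n\to2\int\eta(1-\eta)\,d\mu$ a.s.*

**Proof of Theorem 3.** With $c_{ni}=\int_{A_{ni}}(1-2\eta)\,d\mu$, we have

$$\Big|L_n-2\int\eta(1-\eta)\,d\mu\Big|\le\Delta_n(\eta)+\Big|\sum_ic_{ni}(Y_i-\eta(X_i))\Big|.\tag{22}$$

The first term on the right tends to $0$ a.s. by Theorem 1.

Take $g=0$ in Section 2, and let $N\le n<2N$. If $x\in A_{ni}\setminus O_{N,K}$, then $\mu(B(x,\|x-X_i\|))\le K/N$. By (2) and the absence of atoms,

$$\mu(A_{ni})\le H_{N,K}+\gamma K/N.$$

Choose $K$ within a factor $2$ of $\sqrt N$. Lemma 4 shows that a.s., for all large $n$,

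$$\sum_ic_{ni}^2\le\max_i\mu(A_{ni})\le Cn^{-1/2}.$$

By the inequality of Hoeffding (1963), given the $X_i$, the last term of (22) exceeds $\varepsilon$ with probability at most $2\exp(-2\varepsilon^2/\sum_ic_{ni}^2)$. These bounds are a.s. summable in $n$. The Borel–Cantelli lemma, applied conditionally, completes the proof. ∎

## 4. REFINEMENTS

Theorem 1(c) has a distribution-free quantitative form. By Theorem 2(c), no such bound holds for $k=9$.

**Theorem 4.** *If $k\ge10$, then for every $\lambda>0$,*

$$P\Big(\sup_n\Delta_n(f)>\lambda\Big)\le\frac C\lambda\int|f|\,d\mu.$$

**Proof of Theorem 4.** Put $g=|f|$. By homogeneity, it suffices to prove the bound for one value of $\lambda$ depending only on the normed space. We may then assume $\int g\,d\mu\le1$.

Use the notation of Lemma 5 with $q=4$ and $g_K=g$. The variances of $\int g1_{[g\le2N]}\,d\mu_{2N}$ sum over $N$ to at most $2\int g\,d\mu$. Together with (14), (15) and (16), this shows that outside an event of probability at most $C\int g\,d\mu$, we have for all $N$

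$$\max_{i\le2N}g(X_i)\le2N,\qquad\int g\,d\mu_{2N}\le2,\qquad\sum_{K\le N}S_{N,K}(h^{(2)}_{N,K})\le1,\qquad\sum_{K\le N}|\zeta_{N,K}|\le1.$$

By (8), and by (5) with $s_K=0$, we then have $\Delta_n(f)\le T_n(g)+1\le C$ for all $n$. ∎

For the weak law, the same three integrability classes appear at exactly half the orders of independence.

**Theorem 5.** *We have $E\Delta_n(f)\to0$ under the conditions of Theorem 1 with $4,6,10$ replaced by $2,3,5$. Conversely, for $\nu$ as in Theorem 2(b), respectively 2(c), there are a function $f$ on $[0,1)$ with distribution $\nu$ and a pairwise, respectively 4-wise, independent uniform sequence such that $I_n\to\infty$ in probability along a deterministic subsequence.*

**Proof of Theorem 5.** For $k\ge2$, taking expectations in (6) and using (7) gives

$$ET_n(g)\le C\int g\,d\mu+\int_0^\infty\inf_K\big(K^{-1}+CK\mu(g>s)\big)\,ds\le C\Lambda(g).$$

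For $k\ge3$, take $g$ and $s_K$ as in the proof of Theorem 1(b). Then (5), (7), and (8) with $q=2$ give

$$ET_n(g)\le C/M+C\int g(1+\log^+g)\,d\mu.$$

For $k\ge5$, (5) with $s_K=0$ and (8) with $q=4$ give $ET_n(g)\le C\int g\,d\mu$.

Convergence for bounded continuous functions used only pairwise independence. The approximation argument based on (17) now applies to expectations and proves the first assertion.

For the converse, repeat the proof of Theorem 2, but in Lemma 6 set $\theta=1$ and use one block per stage. The resulting sequence is $r$-wise independent, with $r=2$ or $r=4$. By (18) and (19), $I_n\to\infty$ in probability along the last indices of the blocks. ∎

## 5. REFERENCES

[1] Alon, N., Goldreich, O. and Mansour, Y., "Almost k-wise independence versus k-wise independence", Information Processing Letters 88, 107-110, 2003.

[2] Cover, T.M. and Hart, P.E., "Nearest neighbor pattern classification", IEEE Transactions on Information Theory 13, 21-27, 1967.

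[3] Devroye, L., "The strong convergence of empirical nearest neighbor estimates of integrals", in Statistics and Related Topics (M. Csörgő, D.A. Dawson, J.N.K. Rao and A.K.Md.E. Saleh, eds.), North-Holland, 1981.

[4] Devroye, L. and Györfi, L., Nonparametric Density Estimation: The L1 View, Wiley, New York, 1985.

[5] Devroye, L., Györfi, L., Krzyżak, A. and Lugosi, G., "On the strong universal consistency of nearest neighbor regression function estimates", Annals of Statistics 22, 1371-1385, 1994.

[6] Etemadi, N., "An elementary proof of the strong law of large numbers", Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 55, 119-122, 1981.

[7] Fremlin, D.H., "Problem GO", research note, University of Essex, version of 30 October 2010.

[8] Györfi, L., Pestov, V.G., Walk, H. and Weiss, R., "On k-nearest-neighbor regression in metric spaces", arXiv:2610.41896, 2026.

[9] Hoeffding, W., "Probability inequalities for sums of bounded random variables", Journal of the American Statistical Association 58, 13-30, 1963.

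[10] Knudsen, M.B.T. and Stöckel, M., "Quicksort, largest bucket, and min-wise hashing with limited independence", arXiv:1502.05729, 2015.

[11] Pagh, A., Pagh, R. and Ružić, M., "Linear probing with constant independence", SIAM Journal on Computing 39, 1107-1120, 2009.

[12] Pătraşcu, M. and Thorup, M., "On the k-independence required by linear probing and minwise independence", ACM Transactions on Algorithms 12, 2016; arXiv:1302.5127.

[13] Penrose, M.D., "Laws of large numbers in stochastic geometry with statistical applications", Bernoulli 13, 1124-1150, 2007.

[14] Steele, J.M., "An Efron-Stein inequality for nonsymmetric statistics", Annals of Statistics 14, 753-758, 1986.

[15] Stone, C.J., "Consistent nonparametric regression", Annals of Statistics 5, 595-645, 1977.

[16] Walk, H., "A universal strong law of large numbers for conditional expectations via nearest neighbors", Journal of Multivariate Analysis 99, 1035-1050, 2008.
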